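\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{example}[theorem]{Example}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{Multiplying a Long Vector by a Constant\\ Using Shifts and Very Few Additions and Subtractions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When multiplication is replaced by shifts, additions and subtractions, a typical $b$-bit constant costs on the order of $b/\log b$ steps. We show that this cost falls exponentially when one constant multiplies many numbers. Count subtractions as additions, and let shifts be free. Then $n$ unknown integers can be multiplied by any known $b$-bit constant with $(n+b)2^{O(\sqrt{\log b})}$ additions, which in the worst case is optimal up to the last factor. For fixed $\epsilon>0$, the cost per element is polylogarithmic in $b$ when $n\ge b^{1+\epsilon}$, and it is $O(\log b)$ when $n\ge 2^{b^\epsilon}$. The latter bound is optimal among programs that remain scalar multipliers in every radix. Without that restriction, recent circuits for the Walsh--Hadamard transform let us lower it to $O((\log b)^{1/2+\epsilon})$. Using fast rectangular matrix multiplication, we conclude that a known $n$-by-$n$ matrix with $b$-bit elements, where $b\ge\sqrt n$, can be multiplied by an unknown $n$-by-$n$ matrix with $(n^2b)^{1+o(1)}$ additions. In the worst case, a single matrix-vector product needs essentially as many.
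\end{abstract}

\section{Introduction}

Cussen and Ullman \cite{cu} ask how many additions it takes to replace a multiplication in a matrix product. Their basic operation multiplies a vector of $n$ integers, each of $b$ bits, by a scalar. By sorting the vector and taking differences repeatedly, they bound the cost by roughly $b/\log n$ additions per element. That bound is small only when $n$ is nearly exponential in $b$. Here we show that $(\log b)^{O(1)}$ additions and subtractions per element are enough once $n\ge b^{1+\epsilon}$. Our method examines the scalar, and it never examines the vector.

The idea can be stated in a few lines. Write the scalar as $f(x_1,\ldots,x_\ell)$, where $f$ is a polynomial of low degree with coefficients 0 and 1, and each $x_i$ is a power of two. Make the elements of the vector the coefficients of a second polynomial $g(z_1,\ldots,z_\ell)$. Translating the variables of $g$ by powers of two takes only a few shift-and-add steps per coefficient. Multiplying $g$ by $f$ is also cheap, because it involves only short constants. If we translate, multiply, and translate back, then we have multiplied $g(z)$ by $f(z+x)$, whose constant term is the scalar. By spacing the elements suitably, we keep the other terms from interfering.

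\subsection{Motivation and Background}

We count additions and subtractions, and we treat shifts as free. Section~\ref{model} gives the model. For any fixed $\epsilon>0$ and any known $b$-bit scalar, our bounds for a vector of length $n$ are as follows.

\begin{enumerate}
\item For every $n$, a total of $(n+b)2^{O(\sqrt{\log b})}$ additions suffices (Theorem~\ref{short}). Some scalars require $\Omega(n+b/\log b)$.

\item If $n\ge b^{1+\epsilon}$, then $(\log b)^{O(1)}$ additions per element suffice (Theorem~\ref{short}).

\item If $n\ge 2^{b^\epsilon}$, then $O(\log b)$ additions per element suffice (Theorem~\ref{long}). In the worst case this is optimal for \emph{radix-free} programs, those that still multiply all elements by a common scalar when the radix is changed (Theorem~\ref{det}).

\item For the same $n$, programs that depend on the radix being two need only $O((\log b)^{1/2+\epsilon})$ additions per element (Theorem~\ref{root}). This bound uses a theorem of Ye \cite{ye}.
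\end{enumerate}

These bounds apply to each nonzero element of a sparse or dense matrix. The first also determines the exponent of addition-only matrix multiplication at high precision. If one $n$-by-$n$ factor is known and has $b$-bit elements, with $b\ge\sqrt n$, then the worst-case cost is $(n^2b)^{1+o(1)}$ (Theorem~\ref{dense}). For comparison, one can cut the known matrix into $b$ matrices of bits and apply the rectangular bounds of \cite{abz}. At $b=\sqrt n$ that approach gives exponent $8/3$, whereas the true exponent is $5/2$.

Multiplying one number by a constant takes $O(b/\log b)$ additions by Brauer's method \cite{brauer}. Yao \cite{yao} and Pippenger \cite{pip} treat sets and matrices of constants. Counting shows that such methods are optimal for a single matrix-vector product over a wide range of parameters; see \cite{al} for a recent statement, and \cite{fiege} for the synthesis problems that arise in hardware. Counting also shows that a method which examines only the vector cannot substantially improve on \cite{cu} (Section~\ref{counting}). It says very little when one known constant is used many times, and that is the opening we exploit.

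The closest earlier ideas come from other models. Potechin \cite{pot} showed that many copies of any Boolean function have branching programs of linear size per copy, and Cook and Mertz \cite{cm} reduced the number of copies. Alman, as reported in \cite[Lemma 15.2]{ye}, applies a matrix with $s$ nonzeros per row and column to an exponentially large batch of vectors at a cost of $(\log s)^{O(1)}$ per entry. His circuits may multiply by any constant at unit cost, which is the operation we wish to remove. We know of no earlier bound of $b^{o(1)}$ per element for multiplying an unknown vector by a known constant.

Our results are asymptotic. We claim no saving at the 24-bit precision considered in \cite{cu}, and no improvement in the Boolean gate count for multiplication.

\subsection{Assumptions About the Machine}
\label{model}

A \emph{program} is a fixed sequence of operations on unknown integers $v_1,\ldots,v_n$. Adding two available values costs one unit. The constant 0, copying, negation, and shifting (multiplication by $2^i$ for any integer $i$) are free. Thus a subtraction counts as an addition. Up to conventions about signs, this is the usual model for multiplication by constants \cite{fiege}.

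Every value, or \emph{word}, is a linear form in the inputs with coefficients in $\mathbb Z[1/2]$. It can be stored shifted so that its coefficients are integers, and then no shift discards a nonzero bit. A program cannot cut a word into pieces, so it cannot pack the vector into one long word and unpack the result. Our words will in fact be only $O(b)$ bits longer than the inputs (Section~\ref{words}). The program may depend on the scalar, and we do not charge for constructing it.

Let $T(n,b)$ be the number of additions needed to compute $cv_1,\ldots,cv_n$, for the worst $c$ with $0\le c<2^b$. Negative scalars cost no more. Now replace each shift $2^i$ in a program by $t^i$, where $t$ is an indeterminate. Call the program \emph{radix-free} if its outputs become $F(t)v_1,\ldots,F(t)v_n$ for a single Laurent polynomial $F$. Any program that applies the same routine to each element separately is radix-free. Let $T^*(n,b)\ge T(n,b)$ be the cost for radix-free programs.

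Logarithms are to base two, and $b\ge4$.

\subsection{Three Elementary Devices}
\label{devices}

First, Russian-Peasants multiplication by an integer $a$ takes $O(\log(2+|a|))$ additions. If we double by adding, it uses no shifts. In particular, our upper bounds are immediate for bounded $b$, so we may assume that $b$ is large.

Second, our routines will multiply by $Qc'$, where $c'$ is a scalar of our choice and $Q$ is a positive integer that does not depend on $c'$. To multiply by $c$, write
\begin{equation}\label{rem}
c=Qc'+r,\qquad 0\le r<Q,
\end{equation}
and add $rv_j$ to the $j$th result. The correction costs $O(\log 2Q)$ additions per element.

Third, suppose a program handles a \emph{batch} of $m$ elements with $s$ additions per element. By repeating it, and padding the last batch with zeros, we handle any $n$ elements with at most $(n+m)s$ additions. If $n\ge m$, that is at most $2s$ per element.

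\section{The Translation Algorithm}
\label{algorithm}

We shall first put the scalar into a convenient form. We then give the algorithm and count its additions.

\subsection{The Scalar as a Polynomial}
\label{setup}

Let $L=\lceil\log b\rceil$ and $B=2^L$. Choose a power of two $d\ge2$, and let $\ell=\lceil L/\log d\rceil$, so that $B\le d^\ell<dB$. Put
$$e_i=B/d^i\quad(i<\ell),\qquad e_\ell=1,\qquad x_i=2^{e_i}.$$
Every bit position below $B$ can be written as $\sum_i\alpha_ie_i$ with $0\le\alpha_i<d$. Choose one such representation for each 1 in the binary expansion of $c'$. We obtain
$$c'=f(x_1,\ldots,x_\ell),$$
where $f$ has coefficients 0 and 1 and degree less than $d$ in each variable. Multiplication by $x_i$ is free.

We write $z^\alpha$ for $\prod_i z_i^{\alpha_i}$ and $|\alpha|$ for $\sum_i\alpha_i$. For a further parameter $K\ge d$, put
\begin{equation}\label{box}
K_1=d,\qquad K_i=K\quad(i>1),\qquad N_i=K_i+d.
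\end{equation}
Then
\begin{equation}\label{ratio}
\prod_iN_i\le 2(1+d/K)^\ell\prod_iK_i .
\end{equation}
The first variable is treated differently only to keep the words short.

\subsection{Vector-Scalar Multiplication}

Group the exponent vectors $\alpha$ with $0\le\alpha_i<K_i$ according to the residue of $|\alpha|$ modulo $\ell d$. Let $I$ be a largest group, so that $|I|\ge\prod_iK_i/(\ell d)$. A batch consists of elements $v_\alpha$, one for each $\alpha\in I$. Let $Q=\prod_i(N_i-1)!$, and take $c'$ and $r$ from (\ref{rem}).

\begin{enumerate}
\item \emph{Load}: Regard the batch as the polynomial $g(z)=\sum_{\alpha\in I}v_\alpha z^\alpha$.

\item \emph{Translate}: Compute the coefficients of $g(z-x)$ by repeated synthetic division, one variable at a time.

\item \emph{Multiply}: Compute the coefficients of $h(z)=Qf(z)g(z-x)$. To do so, evaluate $g(z-x)$ on the grid $\prod_i\{0,\ldots,N_i-1\}$, multiply the value at each point $p$ by the integer $f(p)$, and interpolate. Evaluation and interpolation proceed one variable at a time. For variable $i$ we interpolate with $(N_i-1)!$ times the inverse Vandermonde matrix, which has integer entries by Lagrange's formula.

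\item \emph{Translate Back}: Compute the coefficients of $h(z+x)=Qf(z+x)g(z)$.

\item \emph{Read}: For each $\alpha\in I$, output the coefficient of $z^\alpha$ in $h(z+x)$, plus $rv_\alpha$.
\end{enumerate}

The interpolation is valid because $h$ has degree less than $N_i$ in $z_i$. To verify the last step, write $f(z+x)=\sum_\beta a_\beta z^\beta$. Here $a_0=c'$, and every term has $|\beta|<\ell d$. The coefficient we read is $Q\sum a_\beta v_{\alpha-\beta}$, summed over those $\beta$ for which $\alpha-\beta\in I$. For such a $\beta$, the number $|\beta|$ is divisible by $\ell d$, so $\beta=0$. The output is therefore $(Qc'+r)v_\alpha=cv_\alpha$.

We use shifts only to multiply by the $x_i$'s. The argument holds just as well with $x_i=t^{e_i}$, so the program is radix-free.

\begin{example}
Let us omit the factor $Q$ and multiply $[3,5]$ by $13$. Take $x=(4,2)$ and $f=1+z_1+z_1z_2$. We load $g=3z_1+5z_2$ and translate it to $3z_1+5z_2-22$. Multiplication by $f$ gives
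$$-22-19z_1+5z_2+3z_1^2-17z_1z_2+3z_1^2z_2+5z_1z_2^2 .$$
After translating back we have
$$(13+3z_1+4z_2+z_1z_2)(3z_1+5z_2),$$
in which $z_1$ and $z_2$ have the coefficients $39$ and $65$.
\end{example}

\subsection{Counting the Additions}

Store each polynomial in an array with $\prod_iN_i$ positions. A translation in variable $i$ takes fewer than $N_i^2$ shift-and-add steps on each line of $N_i$ positions. The evaluation and interpolation matrices have entries of $O(N_i\log N_i)$ bits, so Russian Peasants applies them to a line with $O(N_i^3\log N_i)$ additions. The integers $f(p)$ and $r$ have $O(\ell K\log K)$ bits.

Since $N_i\le2K$, the whole program uses $O(\ell K^2\log K)$ additions per position. By (\ref{ratio}), there are at most $2\ell d(1+d/K)^\ell$ positions per element. Thus a batch has at most $K^\ell$ elements, and the number of additions per element is
\begin{equation}\label{basic}
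O\bigl(\ell^2K^4(1+d/K)^\ell\bigr).
\end{equation}

\begin{theorem}\label{short}
\begin{enumerate}
\item[(a)] For all $n$ and $b$, $T^*(n,b)\le(n+b)2^{O(\sqrt{\log b})}$.
\item[(b)] There is an absolute constant $C$ such that, for fixed $0<\epsilon\le1$ and all $n\ge b^{1+\epsilon}$, we have $T^*(n,b)=O\bigl(n(\log b)^{C/\epsilon}\bigr)$.
\end{enumerate}
\end{theorem}

\begin{proof}
For (a), take $K=d=2^{\lceil\sqrt L\rceil}$. Then $\ell\le\lceil\sqrt L\rceil$, so (\ref{basic}) is $2^{O(\sqrt L)}$. The batch size is at most $d^\ell<dB=b\,2^{O(\sqrt L)}$.

For (b), let $d$ be the least power of two with $d\ge L^{2/\epsilon}$, and take $K=d\ell$. Then $(1+d/K)^\ell<3$, so (\ref{basic}) is $O(L^{C/\epsilon})$. Since $\ell\le L\le d^{\epsilon/2}$, the batch size is at most $(dB)^{1+\epsilon/2}$. For large $b$, this is less than $b^{1+\epsilon}$.

In both cases we finish by dividing the vector into batches, as in Section~\ref{devices}.
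\end{proof}

\section{Improvements for Very Long Vectors}
\label{improve}

The translation algorithm is wasteful in two ways. Its changes of basis are slow, and it leaves most positions of the array empty. We shall cure the first by using roots of unity, and the second by taking differences.

The construction will be used twice, so we describe it in some generality. An \emph{item} is a tuple of words of some fixed length. Let $x_1,\ldots,x_\ell$ be commuting invertible operations on items, each of which only permutes, negates and shifts words. Let $d\ge2$ and $K\ge d\ell$ be powers of two, and define $K_i$ and $N_i$ by (\ref{box}).

Let $\Lambda=\mathbb Z[\zeta]$, where $\zeta$ is a primitive $2K$th root of unity. Its basis is $1,\zeta,\ldots,\zeta^{K-1}$, and $\zeta^K=-1$. A \emph{block} is a formal sum $\sum_{j<K}u_j\zeta^j$ of $K$ items. Multiplying a block by $\zeta$ is free, since it rotates the items and negates one of them.

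For an element of $\Lambda$ or a polynomial over $\Lambda$, let $\|\cdot\|$ be the sum of the absolute values of all its integer coefficients. This norm is submultiplicative. A \emph{block product} is the multiplication of a block by a constant in $\Lambda$. We count block products separately until Section~\ref{remove}.

\subsection{Rotation}

The first step is to multiply many blocks by many \emph{different} constants. Let $\Omega$ be the group of tuples $\theta=(\theta_1,\ldots,\theta_\ell)$ of powers of $\zeta$ with $\theta_i^{K_i}=1$. Write $\theta x$ for $(\theta_1x_1,\ldots,\theta_\ell x_\ell)$.

A \emph{layer} is a linear map that replaces $(u,u')$ by $(u,u+u')$ on some disjoint pairs of coordinates and leaves the other coordinates alone. A \emph{monomial} matrix has exactly one nonzero entry in each row and column. The inverse of a layer is a layer preceded and followed by sign changes.

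\begin{lemma}\label{rotate}
Let $G\in\Lambda[z_1,\ldots,z_\ell]$ have degree less than $d$ in each variable. Given blocks $u_\theta$ for $\theta\in\Omega$, we can compute all the blocks $Q_0G(\theta x)u_\theta$ using $O(\ell\log K)$ additions per input word and at most $6|\Omega|$ block products. The constants in these products have norm at most $\|G\|$. The positive integer $Q_0=2^{O(\ell\log K)}$ does not depend on $G$.
\end{lemma}

\begin{proof}
Call a map a \emph{stage} if it is a layer, or a monomial matrix whose nonzero entries have the form $\zeta^j$ or $2\zeta^j$. A stage costs at most one addition per word. The butterfly $(u,u')\mapsto(u+u',u-u')$ takes three stages: add $u'$ to $u$, multiply $u'$ by $-2$, and add the new $u$ to $u'$. Hence a fast Fourier transform whose length divides $K$ takes $O(\log K)$ stages.

For variable $i$ we need $N_i=K_i+d$ evaluation points. Let $\xi=\zeta^{K/K_i}$, so that $\xi^{K_i}=-1$. Use the $K_i$ roots of $z^{K_i}-1$ and the $d$ roots of $z^d-\xi^d$. All are powers of $\zeta$. Given a polynomial $p$ of degree less than $N_i$, one layer produces $p_0$ and $p_1$ with
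$$p=p_0+(z^{K_i}-1)p_1,\qquad \deg p_0<K_i,\quad \deg p_1<d.$$
Since $d$ divides $K_i$,
$$p\bmod(z^d-\xi^d)=\bigl(p_0\bmod(z^d-\xi^d)\bigr)-2p_1 .$$
We replace $p_1$ by this remainder in $O(\log K)$ stages, as follows. Multiply $p_1$ by $-2$. Multiply the length-$d$ segments of $p_0$ by the appropriate powers of $\xi^d$, sum them in place along a binary tree, and add the sum to $p_1$. Then restore $p_0$.

A Fourier transform of $p_0$, and one of the remainder with $\xi z$ substituted for $z$, now give the values of $p$. So evaluation is a product of $O(\log K)$ stages. Invert these stages in reverse order, doubling the inverse of each monomial stage. The result is a product of $O(\log K)$ stages that interpolates, up to a fixed factor $2^{O(\log K)}$.

Now perform the following steps, applying each transform to one variable at a time.
\begin{enumerate}
\item By a Fourier transform, find $g(z)$, of degree less than $K_i$ in $z_i$, with $g(\theta)=|\Omega|u_\theta$ for all $\theta\in\Omega$.
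\item Form $g(z/x)$ by applying $x^{-\alpha}$ to the coefficient of $z^\alpha$. This is free.
\item Evaluate, multiply by the values of $G$, and interpolate. We obtain a fixed multiple of $G(z)g(z/x)$.
\item Apply $x^\alpha$ to the coefficient of $z^\alpha$. We obtain the same multiple of $G(xz)g(z)$.
\item Evaluate again, and keep the values at the points of $\Omega$.
\end{enumerate}
By (\ref{ratio}), the arrays contain at most $6|\Omega|$ blocks. The only block products are in step~3. Their constants are values of $G$ at powers of $\zeta$, so they have norm at most $\|G\|$.
\end{proof}

\subsection{Differences}
\label{diff}

Lemma~\ref{rotate} supplies many constants, while we want a single constant many times. The remedy is the identity $cv=(a+c)v-av$. We shall arrange for both $a$ and $a+c$ to range over constants that the lemma supplies. Higher differences let us do the same with a smaller batch.

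\begin{lemma}\label{difference}
Let $f\in\mathbb Z[z_1,\ldots,z_\ell]$ have degree less than $d$ in each variable, and let $1\le\delta\le\ell$. Put $D=\delta d^{\lceil\ell/\delta\rceil}$ and $W=\delta D$. For some $m\le(2W+1)^{KD}K^\ell$ that does not depend on $f$, we can multiply $Km$ items by $\delta!\,Q_0f(x)$ using $O(\delta\ell\log K)$ additions per input word and $O(\delta m)$ block products. The constants in these products have norm at most $\|f\|(KW)^\delta$.
\end{lemma}

\begin{proof}
Split the variables into $\delta$ groups of at most $\lceil\ell/\delta\rceil$ each. Let $\alpha^{(s)}$ be the part of an exponent vector $\alpha$ that belongs to group $s$. A \emph{label} is a pair $(s,\beta)$, where $\beta$ is an exponent vector for group $s$ with entries less than $d$. There are at most $D$ labels. For each assignment $y$ of elements of $\Lambda$ to the labels, define
$$G_y(z)=\sum_\alpha f_\alpha\Bigl(\prod_{s=1}^\delta y_{s,\alpha^{(s)}}\Bigr)z^\alpha .$$

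Let $y+i$ denote the result of adding the integer $i$ to every entry of $y$. As a polynomial in $i$, $G_{y+i}$ has degree at most $\delta$, and the coefficient of $i^\delta$ is $f$. Therefore
\begin{equation}\label{fd}
\sum_{i=0}^\delta(-1)^{\delta-i}\binom\delta iG_{y+i}=\delta!\,f .
\end{equation}
Also, $G_y(\theta z)=G_{\theta y}(z)$, where $(\theta y)_{s,\beta}=\theta^\beta y_{s,\beta}$.

Let $Y$ be the set of assignments whose entries have all their integer coefficients in $[-W,W]$. Every $\theta\in\Omega$ permutes $Y$, and $\|G_y\|\le\|f\|(KW)^\delta$ for $y\in Y$.

Suppose we have a block in each \emph{slot} $(y,\theta)\in Y\times\Omega$. For each $y'\in Y$, apply Lemma~\ref{rotate}, with $G=G_{y'}$, to the slots $(\theta y',\theta)$ for $\theta\in\Omega$. Every slot is used exactly once, and the block in slot $(y,\theta)$ is multiplied by $Q_0G_y(x)$. Call this operation a \emph{pass}.

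Let $Y_0$ be the set of $y$ for which $y,y+1,\ldots,y+\delta$ all lie in $Y$. Adding an integer changes only one coefficient of each entry, so
$$|Y_0|\ge\Bigl(1-\frac{\delta D}{2W+1}\Bigr)|Y|\ge|Y|/2 .$$
Take $m=|Y_0||\Omega|$, and arrange the input items as blocks $v_{y,\theta}$, for $y\in Y_0$ and $\theta\in\Omega$. For each $i=0,\ldots,\delta$, copy $v_{y,\theta}$ into slot $(y+i,\theta)$, fill the other slots with zeros, and make a pass. Then take the $\delta$th difference of the $\delta+1$ results for each block, using $O(\delta^2)=O(\delta\ell)$ subtractions per word.

By (\ref{fd}), we obtain $\delta!\,Q_0f(x)v_{y,\theta}$. Since $f$ has integer coefficients, this operation multiplies each of the $K$ items of the block separately. The costs follow from Lemma~\ref{rotate}, because each pass has at most $2m$ slots.
\end{proof}

\subsection{Removing the Block Products}
\label{remove}

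A constant in $\Lambda$ is itself a polynomial in a free operation, namely multiplication by $\zeta$. We can therefore apply the same idea once more.

\begin{lemma}\label{ring}
Suppose that items are single words, $K=L^{O(1)}$, and $\lambda\in\Lambda$ has norm $2^{O(L)}$. There are positive integers $m_1=2^{L^{O(1)}}$ and $Q_1=2^{O(L)}$, independent of $\lambda$, such that $m_1$ blocks can be multiplied by $Q_1\lambda$ without shifts. The cost per word is $(\log L)^{O(1)}$ additions and $O(1)$ multiplications by $O(L)$-bit integers.
\end{lemma}

\begin{proof}
Treat the given blocks as the items of Lemma~\ref{difference}. Take $\delta=1$, $d'=2$ and $\ell'=\log K$, and let $x'_i$ be multiplication by $\zeta^{2^{i-1}}$. Then $\lambda=f'(x')$ for a multilinear integer polynomial $f'$ with $\|f'\|=\|\lambda\|$. Let $K'=O(\log L)$ be the least power of two with $K'\ge2\ell'$.

The lemma has $D=W=K$. It therefore uses a batch of size $2^{L^{O(1)}}$ and $(\log L)^{O(1)}$ additions per word. Its block products act on $O(1)$ words per input word. They split into products, modulo $z^{K'}+1$, of a polynomial with $K'$ words as coefficients and a known polynomial with $K'$ integer coefficients of $O(L)$ bits.

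Compute each such product by evaluating at $0,\ldots,2K'-2$, multiplying, interpolating with the factor $(2K'-2)!$, and reducing. The cost per word is $(K')^{O(1)}$ additions and at most two multiplications by integers of $O(L+K'\log K')=O(L)$ bits. The extra factors combine into a single $Q_1$ with $(\log L)^{O(1)}$ bits.
\end{proof}

\begin{theorem}\label{long}
There is an absolute constant $C$ such that, for every integer $\delta\ge1$, if
$$\log n\ge Cb^{1/\delta}(\log b)^C$$
then $T^*(n,b)\le C\delta n\log b$. In particular, $T^*(n,b)=O(n\log b)$ for fixed $\epsilon>0$ and $n\ge2^{b^\epsilon}$.
\end{theorem}

\begin{proof}
Use the notation of Section~\ref{setup}, with $d$ the least power of two that is at least $L$, and $K=d^2$. Then $K\ge d\ell$ and $\ell\log K=O(L)$. First suppose that $\delta\le\ell$. Apply Lemma~\ref{difference} with single words as items. We have $D\le\delta d^2B^{1/\delta}$ and $\|f\|\le B$. Hence the constants have norm at most
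$$B(K\delta D)^\delta=B^2L^{O(\delta)}=2^{O(L)} .$$

Run $m_1$ copies of this program, so that each block product occurs $m_1$ times, and carry out those products by Lemma~\ref{ring}. Use Russian Peasants for the $O(L)$-bit integers. The total cost is $O(\delta L)$ per element.

Each element is multiplied by $Qf(x)$, where $Q=\delta!\,Q_0Q_1=2^{O(L)}$ does not depend on $f$. The correction (\ref{rem}) therefore costs another $O(L)$ per element. Shifts are used only for powers of the $x_i$'s, so the program is radix-free. The batch has $Kmm_1$ elements, and the logarithm of this number is at most $b^{1/\delta}L^{O(1)}$.

If $\delta>\ell$, use the program for $\delta=\ell$. Its batch size is $2^{L^{O(1)}}$, since $b^{1/\ell}\le d$. For the last statement of the theorem, take $\delta=\lceil2/\epsilon\rceil$.
\end{proof}

\subsection{Going Below the Logarithm}
\label{below}

If we give up radix-free programs, we may use Theorem~\ref{short} for the short constants as well. The Fourier transforms are then the only significant cost. Let
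$$H=\begin{pmatrix}1&1\\1&-1\end{pmatrix},\qquad Z=\begin{pmatrix}1&0\\1&1\end{pmatrix},$$
and let $H_k$ and $Z_k$ be their $k$th Kronecker powers. We need the following result, which builds on work of OpenAI and of Alman described in \cite{ye}.

\medskip\noindent
{\bf Fact} (Ye \cite[Theorem 14.1]{ye}): The matrix $H_k$ is a product of $\lfloor\sqrt k\rfloor$ rational matrices, not necessarily square, that have $O(2^k\sqrt k)$ nonzero entries in all.
\medskip

No bound on the size of the entries is asserted, and in our model large constants are expensive. We shall therefore use the Fact for only one value of $k$, and obtain the other values by recursion.

Fix $\gamma$ with $1/2<\gamma<1$. The \emph{density} of a layer is the fraction of the coordinates that lie in its pairs. The \emph{weight} of a sequence of layers and rational monomial matrices is $\sum_ip_i^\gamma$, where the $p_i$'s are the densities of its layers.

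\begin{lemma}\label{inplace}
For some $k_0\ge2$ and some $J$, the direct sum of $J$ copies of $Z_{k_0}$ is the product of a sequence of weight at most $k_0^\gamma/4$.
\end{lemma}

\begin{proof}
We have
$$H\diag(3,1)H\diag(1,2)H=\diag(8,10)\,Z\diag(1,-3/5).$$
By the Fact, $Z_k$ is thus a product of $h=3\lfloor\sqrt k\rfloor$ matrices with $O(h2^k)$ nonzero entries in all. Run $h$ copies of this computation, each starting one step after the previous one. Let $A$ be the direct sum of the $h$ copies of $Z_k$, and let $N=h2^k$ be its order. At any step each factor is used by at most one copy, and the idle copies use identity matrices. So $A$ is a product of at most $2h$ matrices, each with $O(N)$ nonzero entries. After deleting coordinates that are always zero, each has $O(N)$ rows and columns.

We shall work in a space with at least $N$ coordinates. An \emph{update} for a matrix $M$ performs $w:=w+Mu$ on disjoint arrays $u$ and $w$. It may \emph{borrow} other coordinates, whose contents are arbitrary and must be restored.

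\emph{One factor.} If $M$ has $O(N)$ nonzero entries, then it has an update of weight $O(1)$. Write $M=S\Delta E$. Here $E$ makes one copy of $u_j$ for each nonzero entry in column $j$, the diagonal matrix $\Delta$ holds those entries, and $S$ sums the terms in each row. Borrow an array $a$ with one coordinate per nonzero entry, and perform
$$w:=w-S\Delta a,\quad a:=a+Eu,\quad w:=w+S\Delta a,\quad a:=a-Eu .$$
To add $S\Delta a$ to $w$, scale $a$, sum the terms of each row in place along a binary tree, add the sums to $w$, and restore $a$. The layers at height $j$ of the trees have density $O(2^{-j})$, so the total weight is $O(1)$. The operation $a:=a+Eu$ is the transpose of a summation of this kind, so it also has weight $O(1)$.

\emph{Several factors.} Given updates for $M_1,\ldots,M_s$, borrow arrays $a_1,\ldots,a_{s-1}$ and perform
$$a_1:=a_1+M_1u,\quad a_2:=a_2+M_2a_1,\quad\ldots,\quad w:=w+M_sa_{s-1} .$$
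Undo all but the last step, in reverse order. Then repeat the whole process, omitting the changes to $a_1$ and subtracting from $w$ instead of adding. The borrowed contents cancel. We have an update for $M_s\cdots M_1$ that uses each given update, or its inverse, at most four times.

Let $\rho=\lceil\sqrt{\log 2h}\,\rceil$. Apply this construction recursively to the factors of $A$, with $s\le2^\rho$ and at most $\rho$ levels. We get an update for $A$ that has weight $O(4^\rho h)$ and borrows $O(\rho2^\rho N)$ coordinates. The same holds for $A^{-1}$, which differs from $A$ only by sign changes of rows and columns.

\emph{Working in place.} The three updates
$$w:=w+Au,\qquad u:=u-A^{-1}w,\qquad w:=w+Au$$
send $(u,w)$ to $(-A^{-1}w,Au)$. Up to monomial matrices, they apply $A$ to both arrays. Take an even number $O(\rho2^\rho)$ of arrays of length $N$, and treat them two at a time, borrowing the others. We have applied $A$ to all of them with weight $O(\rho8^\rho h)=k^{1/2+o(1)}$. For large $k$, this is at most $k^\gamma/4$.
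\end{proof}

\begin{lemma}\label{zeta}
There are positive integers $q$, $a$ and $C$, depending only on $\gamma$, with the following property. For every $k\ge0$, the matrix $q^{k^a}Z_k$ can be applied to any number $m\ge2^{Ck}$ of arrays with at most $Ck^\gamma$ additions per word.
\end{lemma}

\begin{proof}
Fix the sequence of Lemma~\ref{inplace}, and let $\sigma$ be its length. Let $q$ be a common denominator of its entries, and choose $a\ge1$ with $2^a\ge\sigma$. We use induction on $k$. The case $k=0$ needs no additions, and the other cases with $k<k_0$ hold if $C$ is large.

For $k\ge k_0$, let $s=\lfloor k/k_0\rfloor\le k/2$. Apply the $k-sk_0$ leftover Kronecker factors directly, at constant cost per word. There remain at least $m$ copies of $Z_{sk_0}$. Divide them into groups of $J^s$. If $C\ge\log J$, there are at least $2^{Ck/2}\ge2^{Cs}$ groups, and padding the last group at most doubles the number of words. To each group we apply the $s$th Kronecker powers of the $\sigma$ matrices of the sequence, each multiplied by $q^{s^a}$.

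For a monomial matrix, this means permuting the words and multiplying each by an integer of $k^{O(1)}$ bits. Each such multiplication occurs in every group. If $C$ is large, Theorem~\ref{short}(b) with $\epsilon=1$ applies, and the cost is $(\log 2k)^{O(1)}$ per word.

For a layer of density $p$, the Kronecker power is, up to a permutation, a direct sum of matrices $Z_j$ with $j\le s$. For a random coordinate, $j$ is binomially distributed with mean $ps$. Apply the inductive hypothesis to each summand, across all the groups. By concavity, the cost is at most $C(ps)^\gamma$ per word. Then use Theorem~\ref{short}(b) to raise each factor $q^{j^a}$ to $q^{s^a}$.

At the end, the accumulated factor is $q^{\sigma s^a}$. Since $\sigma s^a\le k^a$, one more multiplication raises it to $q^{k^a}$. The total cost per word is at most
$$2Cs^\gamma\cdot\frac{k_0^\gamma}4+(\log 2k)^{O(1)}\le\frac C2k^\gamma+(\log 2k)^{O(1)} .$$
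The last term does not depend on $C$, so the induction goes through when $C$ is large enough.
\end{proof}

\begin{theorem}\label{root}
For fixed $\epsilon>0$ and all $n\ge2^{b^\epsilon}$,
$$T(n,b)=O\bigl(n(\log b)^{1/2+\epsilon}\bigr).$$
\end{theorem}

\begin{proof}
Choose $\gamma<1/2+\epsilon$. Take the program of Theorem~\ref{long} with $\delta=\lceil2/\epsilon\rceil$. Run $2^{O(L)}$ copies of it, which is enough for every use of Lemma~\ref{zeta} and Theorem~\ref{short}(b) below. For large $b$, the batch size is still less than $2^{b^\epsilon}$. We make three changes.

First, in the transforms of Lemma~\ref{rotate} for the variables $z_1,\ldots,z_\ell$, treat all the variables simultaneously. After inserting identity stages, we may assume that every variable has the same sequence of $O(\log L)$ stage types. A Kronecker product of monomial stages has entries $2^i\zeta^j$, and it is now free. A Kronecker product of layers is, up to a permutation, a direct sum of matrices $Z_j$ with $j\le\ell$. By Lemma~\ref{zeta} and Theorem~\ref{short}(b), we can apply it, multiplied by the common factor $q^{\ell^a}$, with $O(L^\gamma)$ additions per word.

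Second, use Theorem~\ref{short}(b) for the $O(L)$-bit integers in Lemma~\ref{ring}. The block products then cost $(\log L)^{O(1)}$ per word.

Third, the overall factor $Q$ now has $L^{O(1)}$ bits, and it still does not depend on the scalar. Use Theorem~\ref{short}(b) to multiply by the remainder $r$ in (\ref{rem}).

The total cost per element is $O(L^\gamma\log L)=O(L^{1/2+\epsilon})$.
\end{proof}

\subsection{Word Lengths}
\label{words}

In all our parameter choices, $K\le d^2$ and $d=b^{o(1)}$. Therefore
$$\sum_iN_ie_i\le2B+2d^2\Bigl(1+\sum_{i\ge2}B/d^i\Bigr)=O(b).$$
Along any path through one of our programs, the total power of $x_i$ used is at most $2N_i$ in absolute value. The path contains $b^{o(1)}$ additions, and its other shifts total $b^{o(1)}$ positions. For Lemma~\ref{zeta}, these last two quantities are $k^{O(1)}$, because a path meets at most $\sigma$ recursive calls, each with parameter at most $k/2$.

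It follows that every word is a sum of $2^{b^{o(1)}}$ terms $\pm2^ev_j$ with $|e|=O(b)$. Registers that are $O(b)$ bits longer than the inputs are thus sufficient.

\section{Lower Bounds on the Number of Additions}

We give two lower bounds. The first applies to all programs, and the second to radix-free programs.

\subsection{Counting Programs}
\label{counting}

\begin{lemma}\label{count}
There is an absolute constant $C$ with the following property. Fix $m\ge1$ positions in a matrix $A$ whose other elements are zero, and let $b\ge C\log 2m$. For at least half of the ways to fill these positions with integers in $[0,2^b)$, every program that multiplies $A$ by an unknown vector uses $\Omega(mb/\log(mb))$ additions.
\end{lemma}

\begin{proof}
At most $m$ inputs and $m$ outputs matter. Reduce all coefficients modulo $2^{b+1}-1$. Distinct matrices remain distinct, and a shift by $i$ depends only on $i$ modulo $b+1$.

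A program with at most $s\le mb$ additions is then described by $2s$ operands and $m$ outputs. Each is given by a sign, a shift and an available value, so it can be chosen in $(mb)^{O(1)}$ ways. To cover half of the $2^{mb}$ matrices, we need $(2s+m)\,O(\log(mb))\ge mb-1$. If $C$ is large, the bound on $s$ follows.
\end{proof}

Take $m=1$, and set all inputs but one to zero. We find that $T(n,b)=\Omega(b/\log b)$. Also $T(n,b)\ge n$, since for $c=3$ each output needs an addition of its own. So Theorem~\ref{short}(a) is optimal within a factor of $2^{O(\sqrt{\log b})}$, for every $n$.

The lemma also shows that both of our departures from \cite{cu} are needed. If the vector is known and the scalar is unknown, then $A$ is a single column. For $b\ge C\log2n$, the worst-case cost is then $\Omega(b/\log(nb))$ per element. If instead the scalar is known but negation is forbidden, then nothing can cancel, so each useful word involves only one input. The program splits into $n$ separate programs, and for most scalars it costs $\Omega(b/\log b)$ per element.

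\subsection{Radix-Free Programs}

\begin{theorem}\label{det}
For all $n$ and $b$, $T^*(n,b)\ge\frac n2\log(b/2)$.
\end{theorem}

\begin{proof}
Let $c$ have the $b$-bit expansion $1010\cdots$. In two's-complement notation, adding or subtracting a power of two complements one interval of bits. It therefore creates at most two new boundaries between unequal bits. Hence any expression for $c$ as a sum of signed powers of two, with integer exponents, has at least $b/2$ terms.

Suppose a radix-free program with $s$ additions multiplies by $F(t)=\sum_iF_it^i$, where $F(2)=c$. The $F_i$'s are integers, so
$$\sum_iF_i^2\ge\sum_i|F_i|\ge b/2.$$
By Parseval's identity, $|F(\tau)|^2\ge b/2$ for some complex $\tau$ with $|\tau|=1$.

Set $t=\tau$ and apply Morgenstern's argument \cite{morg}. Consider the largest absolute value of a determinant formed from $n$ of the linear forms available so far. It is initially 1. Free operations do not change it, and an addition at most doubles it. The outputs have determinant $F(\tau)^n$, so $2^s\ge(b/2)^{n/2}$.
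\end{proof}

Thus $T^*(n,b)=\Theta(n\log b)$ for fixed $\epsilon>0$ and $n\ge2^{b^\epsilon}$. Theorem~\ref{root} shows that the restriction to radix-free programs cannot be dropped. For unrestricted programs and $n\ge b$, we have no lower bound larger than a constant per element, and we do not know whether the exponent $1/2$ is optimal.

\section{Extension to Matrix Products}

We now return to the product $AX$, where $A$ is a known matrix of $b$-bit integers and $X$ is an unknown matrix with $n$ columns.

\subsection{Sparse Matrices}

Each nonzero element of $A$ multiplies one row of $X$. If $A$ has $m$ nonzero elements, then $m\,(T(n,b)+n)$ additions compute $AX$, including the additions that accumulate the results. Our bounds per element are therefore bounds on the number of additions that replace one multiplication. They hold for every pattern of nonzeros, even when each column of $A$ has only one.

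\subsection{Dense Matrices}

We use two known facts about bilinear algorithms.

\begin{enumerate}
\item For every $\epsilon>0$ there is an integer $p\ge2$ such that a $p^2$-by-$p^2$ matrix can be multiplied by a $p^2$-by-$p$ matrix using a bilinear algorithm over $\mathbb Q$ with at most $p^{4+\epsilon}$ products. This is the case $\omega(1,1,1/2)=2$ of \cite[Theorem 1.2]{abz}, which builds on \cite{oai}; see also \cite{uz}.

\item Two $n$-by-$n$ matrices can be multiplied with $O(n^{2.38})$ operations by recursive use of a fixed bilinear algorithm with integer coefficients \cite{cw}.
\end{enumerate}

\begin{theorem}\label{dense}
Let $b\ge\sqrt n$. For the worst known $n$-by-$n$ matrix $A$ of $b$-bit integers, the number of additions needed to multiply $A$ by an unknown $n$-by-$n$ matrix is $(n^2b)^{1+o(1)}$ as $n\to\infty$.
\end{theorem}

\begin{proof}
By Lemma~\ref{count}, a single column of $X$ can already require $\Omega(n^2b/\log(nb))$ additions.

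For the upper bound, fix $\epsilon>0$. Clear the denominators in the first fact, and apply the resulting algorithm recursively. We obtain a bilinear algorithm with integer coefficients for $Q$ times the product of an $n$-by-$n$ matrix and an $n$-by-$\lceil\sqrt n\,\rceil$ matrix. Here $Q=n^{O(1)}$ is a positive integer. The algorithm has $O(n^{2+\epsilon})$ products, and its linear steps take $O(n^{2+\epsilon})$ additions.

Write $A=QA'+A''$, where the elements of $A''$ lie in $[0,Q)$. Cut $X$ into at most $\lceil\sqrt n\,\rceil\le b$ strips of at most $\lceil\sqrt n\,\rceil$ columns each, and apply the algorithm to $A'$ and each strip. The linear steps cost $O(n^{2+\epsilon}b)$ in all.

Each product has one factor that depends only on $A'$. That factor is a known integer of $b+O(\log n)=O(b)$ bits, and it is the same for every strip. So it multiplies a vector of length at most $b$, which costs $b^{1+o(1)}$ additions by Theorem~\ref{short}(a). We obtain $QA'X$ with $n^{2+\epsilon}b^{1+o(1)}$ additions.

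Compute $A''X$ by the second fact. The known factors now have $O(\log n)$ bits, so Russian Peasants gives a total of $O(n^{2.38}\log n)=O(n^2b)$ additions. Add the two results. Since $\epsilon$ was arbitrary, the theorem follows.
\end{proof}

\section{Attribution}

The question, and the choice of vector-scalar multiplication as the basic operation, are due to Cussen and Ullman \cite{cu}. Multiplication by evaluation and interpolation goes back to Toom \cite{toom}, and the use of roots of unity that act by rotation follows Sch\"onhage and Strassen \cite{ss} and Nussbaumer \cite{nuss}. Slightly enlarged boxes of exponents, and the selection of positions by weight, also appear in Alman's construction as described in \cite{ye}.

Section~\ref{diff} adapts the idea of Potechin \cite{pot} and of Cook and Mertz \cite{cm}, in which the copies of a computation are indexed by arbitrary register contents that are later cancelled. In Lemma~\ref{inplace}, the staggered starting times follow \cite[Lemma 15.1]{ye}, the borrowing of registers is standard in catalytic computation \cite{buhrman}, and the recursion follows Bennett \cite{bennett}. The lower bounds use the classical counting and determinant methods.

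\end{document}
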